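# REPETITIVE PLAY AGAINST NATURE WITH A CLOCK AND A FINITE MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A game against Nature is played repeatedly by a player who has $S$ memory states, knows the number of the current play, and tosses fresh coins. His regret is the excess of his expected average loss over that of the best fixed strategy. It is shown that in every finite game without a dominant strategy Nature can force regret $\exp(-cS^6)$, even if the player knows the game and sees her past moves. Hence no such rule is Hannan consistent. Conversely, for a fixed number of strategies and losses with second moments at most one, a rule is constructed which sees only its own losses, has asymptotic regret at most $\epsilon$, and uses a number of states polynomial in $\log(1/\epsilon)$. For a game of both kinds, the memory required is therefore $\Theta(\log\log(1/\epsilon))$ bits. Against an opponent who sees the player's past moves, matching pennies requires $\Omega(\log(1/\epsilon))$ bits.

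## Chapter I. INTRODUCTION

Šubert [21] showed that a player who knows only his own strategies, and is told only his own random losses, can reach the goal set by Hannan [12]. In the long run he does as well as the best fixed strategy, whatever sequence Nature has chosen in advance. The rule of [21] uses three resources: a clock, independent coins which select the test plays, and a memory which accumulates the results of the tests. Later work, notably [2], improved the rate of convergence and allowed Nature to be replaced by an opponent. This paper concerns the third resource. How much must the player remember?

It is observed in [21] that the problem contains the two-armed bandit as a degenerate case. For that case Cover [8] gave a striking answer: with a clock, a fixed finite memory attains the optimum exactly. The same holds for testing the bias of a coin [9], whereas without a clock a finite memory leaves a positive error [15]. The survey [3] describes this subject, and [4], [6] give quantitative results for independent identically distributed data.

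For arbitrary sequences less is known. Meron and Feder [18] found that binary predictors with $S$ states and no clock have optimal regret of order $1/S$. Recent work on many strategies obtains small regret with a number of bits polylogarithmic in the number of strategies and plays [5], [7], [19]. Neither line decides whether Cover's theorem extends to arbitrary sequences. There was reason to think that it might: in the Big Match, a clock and a finite privately randomized memory suffice [13], although a finite public memory does not [14].

To see the difficulty, consider matching pennies. A player with a clock can divide time into long blocks and change his guess when a whole block consists of heads, or of tails. This detects a very small bias with very few states. But Nature knows where the blocks lie, and can steer the player by inserting occasional runs at almost no cost. The question is whether every rule has a weakness of this kind. Nature does not see the player's coins, so she does not know his state, and the rule may depend on events of arbitrarily small probability.

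We prove that every rule does have such a weakness. In a finite game without a dominant strategy, $S$ states leave a regret of at least $\exp(-cS^6)$. The clock is nevertheless of great value. For a fixed number of strategies and bounded second moments, regret $\epsilon$ can be reached with polynomially many states in $\log(1/\epsilon)$, in place of the order $1/\epsilon$ of [18], and with no more observations than are allowed in [21]. The two bounds determine the number of bits of memory up to a factor depending on the game. We also show that this saving is lost against an opponent.

Our criterion is one-sided: the player is not penalized for beating the best fixed strategy. The lower bounds apply all the more to the two-sided criterion of [21], but the upper bound is not claimed for it.

Several known ideas enter the proofs. A rotation is used to detect a small bias in the quantum automaton of [1], and the simulation of signed matrices by stochastic ones goes back to [22]. The choice of a random time scale comes from [10], [11]. Our counter is related to the method of [16]. The lower bound uses the exchange of paths familiar from [17], and its induction resembles Simon's factorization theorem [20], though that theorem is not used.

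Chapter II gives the definitions and Chapter III describes the rule. Chapter IV contains the lemmas, of which the principal one is Lemma 8, on products of nonnegative matrices. The theorems are proved in Chapter V, and Chapter VI discusses their limits.

## Chapter II. PREREQUISITES

### A. Notation

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. For a binary string $x$, the number of its ones is $|x|$. Inequalities between matrices are entrywise, and $\mathbf 1$ is a column of ones. Constants implied by $O(\cdot)$ are absolute. Auxiliary letters are local to the part in which they are introduced.

### B. The Generic Game

Nature has a set $\Theta$ of strategies and the player has $A=\{1,\dots,m\}$, with $m\ge2$. The loss $W(\vartheta,a)$ is a random variable with finite mean $w(\vartheta,a)$. For a finitely supported distribution $\tau$ on $\Theta$, let $w(\tau,a)$ be the corresponding average, and let

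$$\varphi(\tau)=\min_a w(\tau,a).$$

The game is *finite* if $\Theta$ is finite. A strategy $a$ is *dominant* if it minimizes $w(\vartheta,\cdot)$ for every $\vartheta$.

### C. The Sequential Game

Nature fixes a sequence $\underline\vartheta=(\vartheta_1,\vartheta_2,\dots)$ in advance. The loss vectors $W_t(\vartheta_t,\cdot)$ of different plays are independent.

A *rule with $S$ states* has a memory $Z_t\in\{1,\dots,S\}$ and uses random variables $U_1,U_2,\dots$, independent of each other, of $Z_1$, and of the losses. The strategy $\Psi_t$ is a function of $(t,Z_t,U_t)$. The next state $Z_{t+1}$ is a function of $(t,Z_t,U_t)$ and of the loss $W_t(\vartheta_t,\Psi_t)$. Thus the clock is free, but a random choice which is to be used again must be stored. In an *informed* rule, $Z_{t+1}$ may also depend on $\vartheta_t$ and on the whole loss vector.

Let $\tau_n$ be the empirical distribution of $\vartheta_1,\dots,\vartheta_n$. The *regret* is

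$$R_n(\underline\vartheta)=E\Big\{\frac1n\sum_{t=1}^n w(\vartheta_t,\Psi_t)-\varphi(\tau_n)\Big\}. \tag{2.1}$$

A rule is *$\epsilon$-optimal* if $\limsup_n\sup_{\underline\vartheta}R_n(\underline\vartheta)\le\epsilon$.

## Chapter III. THE STRATEGIC RULE

The main component is a *predictor*, which at each step announces $Y_t\in\{-1,1\}$ and then reads a signal $\xi_t\in\{-1,1\}$. It consists of a sensor, a follower and a counter.

Let $\psi$ be a small absolute constant. Let $\delta>0$ be sufficiently small, and put $\ell=\log(1/\delta)$. Define

$$\alpha=8\ell/\psi^4,\qquad g(u)=\exp\{\alpha(\cos(\psi(u-1))-1)\},\qquad \nu=\int_{1-\psi}^{1+\psi}g(u)\,du .$$

Let $\delta^2=y_0<\dots<y_I=2$ be a geometric progression with $I=\lceil3\ell^4\rceil$. Its ratio is at most $1+\ell^{-3}$. For $0\le h<I$ put

$$\omega_h=\psi/y_h,\qquad \lambda_h=(y_{h+1}-y_h)/\nu .$$

Integers $N\ge\alpha e^{\omega_0}$ and $T_0\ge\omega_0$ will be fixed in Lemma 1. Put

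$$p=2^{-N}e^{\alpha}\Big/\Big(2\sum_h\lambda_h\Big).$$

**The sensor** reads a *block* of $N$ cells, each consisting of $T\ge T_0$ signals. It first draws $h$ with probability proportional to $\lambda_h$, and a fair sign $\sigma$.

In each cell it keeps a residue $V$ modulo 4, starting from zero. On reading $\xi_t$, it adds $\sigma\xi_t$ to $V$ with probability $\omega_h/T$. At the end of the cell it survives with probability

$$\frac12\Big(1+\frac{\alpha e^{\omega_h}}{N}\,\mathrm{Re}\,(e^{-i\psi}i^{V})\Big),\qquad i=\sqrt{-1}. \tag{3.1}$$

If it survives all $N$ cells, it reports $\sigma$. Otherwise it reports nothing.

**The follower** uses the lengths $T_{j+1}=NN'T_j$, where $N'=\lceil2/(p\delta)\rceil$. Let $\pi_0,\dots,\pi_{J-1}$ be probabilities proportional to $(1+\ell^{-9})^j$, with $J=O(\ell^{10})$ so large that $\pi_0\le\delta\ell^{-9}$. Time is divided into *periods* of length $T_J$.

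At the start of each period the follower draws $j$ according to $\pi$ and sets its own sign to $+1$. It runs the sensor with $T=T_j$ on the consecutive blocks of the period. Whenever the sensor reports a sign, the follower adopts it.

The follower also keeps the outcome of one uniformly chosen block of the period. To do so, it lets the outcome of the $k$-th block replace the kept one with probability $1/k$.

**The counter** is an integer $z\in[-K,K]$, initially zero, where $K=\lceil\log_2(1/\delta)\rceil$. At the end of a period it takes one step in the direction of the kept report, if there is one. A step which increases $|z|$ is taken only with probability $1/2$, and a step out of $[-K,K]$ is not taken.

The prediction $Y_t$ is the follower's sign with probability $2^{-|z|}$, and the sign of $z$ otherwise. The predictor stores $z$, $j$, $h$ and a bounded amount of further data. It therefore has at most $\ell^{16}$ states when $\delta$ is small.

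**The rule** uses $m-1$ predictors, numbered $2,\dots,m$, and parameters $\gamma$ and $B$. With $Y_{k,t}$ the output of predictor $k$, put $a_{1,t}=1$ and

$$a_{k,t}=\begin{cases}k&\text{if }Y_{k,t}=1,\\ a_{k-1,t}&\text{if }Y_{k,t}=-1.\end{cases}$$

At each play, each predictor independently requests a test with probability $\gamma$. If there is no request, the player uses $a_{m,t}$.

Otherwise the smallest requesting index $k$ is served. The player uses $a_{k-1,t}$ or $k$ with equal probabilities, and truncates the observed loss to a number $\overline W\in[-B,B]$. Predictor $k$ receives a random sign with mean $\overline W/B$ in the first case and $-\overline W/B$ in the second. Every predictor which is not served receives an independent fair sign.

We call this the rule $(*)$. As in [21], only the test plays supply information.

## Chapter IV. SOME AUXILIARY RESULTS

### A. The Predictor

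In this part the signals are independent, with arbitrary means $x_t\in[-1,1]$. We put $\eta=1/200$.

**Lemma 1.** *If $\psi$ is small enough, then for all small $\delta$ the numbers $N$ and $T_0$ can be chosen with the following property. Let $X_1,\dots,X_N$ be the averages of $x_t$ over the cells of a block. The sensor reports $\pm1$ with probabilities $pr^\pm$, where for every $X\in[-1,1]$*

$$|r^\pm-X^\pm|\le\eta|X|+\ell^3\Delta+\delta,\qquad \Delta=\frac1N\sum_k|X_k-X| . \tag{4.1}$$

**Proof.** By symmetry we consider $\sigma=1$. At the end of cell $k$,

$$E\{i^V\}=\prod_t\Big(1-\frac{\omega_h}T+\frac{i\omega_hx_t}T\Big)=e^{-\omega_h+i\omega_hX_k}+O(\omega_h^2/T).$$

Substitute this in (3.1) and multiply over the cells. For $N$ and $T_0$ large enough, uniformly in the means, $r^+$ is within $\delta/2$ of

$$\sum_h\lambda_h\exp\Big\{\frac\alpha N\sum_k\big(\cos(\omega_hX_k-\psi)-1\big)\Big\}. \tag{4.2}$$

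For $y\in[y_h,y_{h+1}]$, the $h$-th exponential differs from $g(X/y)$ by at most $\alpha(\Delta+\ell^{-3}|X|)/y_h$. Also $1/\nu=O(\ell^{1/2})$ and $\sum_h(y_{h+1}-y_h)/y_h=O(\ell)$. Hence (4.2) differs by $O(\ell^{5/2})(\Delta+\ell^{-3}|X|)$ from

$$\frac1\nu\int_{\delta^2}^2g(X/y)\,dy. \tag{4.3}$$

The function $g$ is periodic, and $g\le\delta^2$ outside the intervals of radius $\psi$ about the points $1+2\pi k/\psi$, $k\in\mathbb Z$. We may therefore extend the integral down to zero, and discard those $y$ for which $X/y$ is outside these intervals, at a cost of $O(\delta^2/\nu)$.

For $X\ne0$, substitute $u=X/y$, so that $|dy|=|X|u^{-2}|du|$. The interval with $k=0$ contributes $X^+(1+O(\psi))$ to (4.3), and all the others together contribute $O(\psi^2)|X|$. For $X=0$ there is no contribution. Taking first $\psi$ and then $\delta$ small proves Lemma 1.

Now fix a period. Let $X_j(t)$ be the average of the means over the cell of length $T_j$ which contains $t$. Write $\langle\cdot\rangle$ for the average over the period, and put

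$$\Delta_j=\langle|X_j-X_{j+1}|\rangle,\qquad L^\pm=\sum_{j<J}\pi_j\langle X_{j+1}^\pm\rangle,\qquad L=L^++L^- .$$

Notice that $L^+-L^-=\langle x\rangle$.

**Lemma 2.** $\sum_j\pi_j\Delta_j\le4\ell^{-4}(L+\delta)$.

**Proof.** Let $H(x)=(|x|+\delta)\log(1+|x|/\delta)-|x|$. On $[-1,1]$ we have $0\le H(x)\le2\ell|x|$ and $H''(x)=1/(|x|+\delta)$. Put $\zeta=\ell^{-4}$. By Taylor's formula and the inequality between arithmetic and geometric means,

$$|a-b|\le\zeta(|a|+|b|+\delta)+\frac{H(a)-H(b)-H'(b)(a-b)}{2\zeta}.$$

Take $a=X_j(t)$ and $b=X_{j+1}(t)$, and average. The term containing $H'$ vanishes. Writing $H_j=\langle H(X_j)\rangle$, we obtain

$$\Delta_j\le\zeta\big(\langle|X_j|\rangle+\langle|X_{j+1}|\rangle+\delta\big)+(H_j-H_{j+1})/(2\zeta).$$

Now $\sum_j\pi_j\langle|X_j|\rangle\le\delta+2L$, and summation by parts gives

$$\sum_j\pi_j(H_j-H_{j+1})\le2\ell(\pi_0+\ell^{-9}L)\le2\zeta^2(\delta+L).$$

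These estimates prove Lemma 2.

**Lemma 3.** *There is a number $n_0=n_0(\delta)$ such that for all $n$, all sequences of means, and both $\sigma=\pm1$,*

$$\sum_{t\le n}x_t(\sigma-EY_t)\le55\,\delta n+n_0 .$$

**Proof.** We first study the follower, given $j$. If $y$ is its expected sign during a block, then its expected sign after the block is

$$y+p\{r^+(1-y)-r^-(1+y)\}.$$

Consider a cell of length $T_{j+1}$. It consists of $N'$ blocks, so the average of the braces over these blocks is at most $2/(pN')\le\delta$ in absolute value.

Let $X$ be the mean of this cell and $\Delta$ the average of $|X_j-X|$ on it. Put $e=\eta|X|+\ell^3\Delta+\delta$. If $X\ge0$, Lemma 1 gives, with bars denoting averages over the cell,

$$X\,\overline{(1-y)}\le\overline{r^+(1-y)}+2e\le\overline{r^-(1+y)}+\delta+2e\le4e+\delta .$$

Since $y$ is constant on blocks, $\overline{xy}\ge X\bar y-\Delta\ge|X|-5e$. The case $X<0$ is symmetric.

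Average over the cells and over $j$. By Lemma 2 the average of $e$ is at most $2\eta L+2\delta$. Put $e_*=L/20+10\delta$. We conclude that the follower's expected average gain is at least $L-e_*$. Likewise, the kept report equals $\pm1$ with probabilities $pR^\pm$, where $|R^\pm-L^\pm|\le e_*$.

By symmetry it suffices to treat $\sigma=1$. Let $\rho(z)$ be the expectation of $\langle x(1-Y)\rangle$ when the period begins with counter $z$. Then

$$\rho(z)\le2^{-z}(e_*-2L^-)\quad(z\ge0),\qquad \rho(z)\le2L^+-2L^-+e_*\quad(z<0).$$

Define a potential $\Phi$ by

$$\Phi(z)-\Phi(z+1)=\begin{cases}2^{-z-1}/p,&z\ge0,\\ 3/p,&z<0.\end{cases}$$

The sum of $\rho(z)$ and the expected change of $\Phi$ over the period is at most

$$\begin{aligned}
&2L^+-2L^-+e_*-3R^++\tfrac32R^-\le-\tfrac12L+\tfrac{11}2e_* &&(z<0),\\
&2^{-z}\big(e_*-2L^--\tfrac14R^++\tfrac32R^-\big)\le2^{-z}\big(-\tfrac14L+\tfrac{11}4e_*\big)&&(0\le z<K),\\
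&2^{-K}(e_*-2L^-+R^-)\le2\delta e_*&&(z=K).
\end{aligned}$$

Each of these is at most $55\delta$. Sum over the periods. The range of $\Phi$ and the last incomplete period contribute only a constant. This proves Lemma 3.

### B. Products of Nonnegative Matrices

Throughout this part $S\ge2$, $1\le k\le S$, and $C=(4S^2)^S$.

A *chain with $k$ labels* is a product $G_0B_1G_1\cdots B_NG_N$ of $S\times S$ matrices. The *links* $B_i$ have positive entries. Each *joint* $G_i$ satisfies

$$\sum_{j=1}^ku_i^jv_i^j\le G_i\le(4S^2)^{S-k}\sum_{j=1}^ku_i^jv_i^j \tag{4.4}$$

for given nonzero nonnegative columns $u_i^j$ and rows $v_i^j$. Dividing each entry of $G_i$ in proportion to the terms of the sum, we write $G_i=\sum_jG_i^j$, where

$$u_i^jv_i^j\le G_i^j\le(4S^2)^{S-k}u_i^jv_i^j\le C\,u_i^jv_i^j. \tag{4.5}$$

A *path* on the stretch $[c,d]$ is a sequence of labels $\lambda=(\lambda_c,\dots,\lambda_d)$. Its weight is the positive number

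$$Q(\lambda)=v_c^{\lambda_c}B_{c+1}G_{c+1}^{\lambda_{c+1}}\cdots G_{d-1}^{\lambda_{d-1}}B_du_d^{\lambda_d},$$

with $Q=1$ if $c=d$. If $\lambda$ is cut at a joint into $\lambda'$ and $\lambda''$, then (4.5) gives

$$Q(\lambda')Q(\lambda'')\le Q(\lambda)\le C\,Q(\lambda')Q(\lambda''), \tag{4.6}$$

whatever the links are.

Let $K_{c,d}(j,j')$ be the total weight of the paths from $j$ to $j'$. The $k\times k$ matrix $b_i=K_{i-1,i}$ is the *reduced matrix* of the link $B_i$.

For $0<\kappa<1$, call a positive $k\times k$ matrix $K$ *$\kappa$-regular* if there is a *leading* permutation $\pi$ such that

$$\prod_jK(j,\sigma j)<\kappa\prod_jK(j,\pi j)\quad\text{for all permutations }\sigma\ne\pi .$$

Every positive $1\times1$ matrix is regular. We will show that a regular stretch consists of $k$ almost separate threads, while a long succession of irregular links makes one label unnecessary.

**Lemma 4.** *Suppose that $k$ independent random paths have pairwise different labels at every joint with probability at least $1-\eta$, where $(k+1)\eta<1$. Then there are $k$ fixed paths, pairwise different at every joint, such that the $j$-th random path equals the $j$-th fixed path with probability at least $1-\eta$.*

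**Proof.** On the stated event each path is determined by the others. Conditioning on the others shows that it takes some value with probability at least $1-\eta$. With positive probability the stated event occurs and all the paths take these values. This proves Lemma 4.

**Lemma 5.** *Let $K=K_{c,d}$ be $\kappa$-regular and let $z\ge1$. Suppose that $2C^{2k}\kappa<1$ and*

$$\eta:=k^2C^2\kappa\le(4kC^5z^k)^{-1}.$$

*Then the labels can be renumbered at each joint so that the following hold.*

*(a) The identity is the leading permutation of $K$. The constant path $j$, called thread $j$, has weight at least $(1-\eta)K(j,j)$.*

*(b) Each $b_i$, $c<i\le d$, is $2C^{2k}\kappa$-regular, with the identity as its leading permutation.*

*(c) If $r(\lambda)$ is the number of changes of label in $\lambda$, then*

$$\sum_{\lambda:\,j\to j'}z^{r(\lambda)}Q(\lambda)\le2z^kK(j,j').$$

**Proof.** For each $j$, independently draw a path from $j$ to $\pi j$ with probability proportional to $Q$. If two paths share a label at some joint, exchange their parts after the first such joint. This operation is injective, and by (4.6) it decreases the product of their weights by a factor of at most $C^2$. Regularity therefore shows that a given pair shares a label with probability at most $C^2\kappa$. Lemma 4 yields (a).

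Let $Q'_j$ and $Q''_j$ be the weights of the parts of thread $j$ before and after link $i$. By (4.6),

$$K(j,\sigma j)\ge Q_j'\,b_i(j,\sigma j)\,Q''_{\sigma j},\qquad(1-\eta)K(j,j)\le C^2Q_j'\,b_i(j,j)\,Q_j''.$$

Multiplying over $j$ and using $(1-\eta)^k\ge1/2$ gives (b).

On any substretch, the nonconstant paths from $j$ to $j$ have total weight at most $2C^2\eta$ times that of the constant path. To see this, extend them along thread $j$ and apply (a) and (4.6).

A path with at least $k$ changes leaves some label $j$ and returns to it. Replace its part between the first and last visits to $j$ by a constant part. The preceding estimate and (4.6) show that, on any substretch and for any end labels, the paths with $r\ge k$ carry at most a fraction $2kC^4\eta$ of the weight.

Let $F$ be the maximum of $\sum z^rQ/\sum Q$ over all substretches and end labels. Cutting each path with $r\ge k$ just after its $k$-th change gives

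$$F\le z^k+Cz^kF\cdot2kC^4\eta\le z^k+F/2 .$$

This gives (c) and proves Lemma 5.

**Lemma 6.** *For $k\ge2$ and $0<\kappa<1$ there is an integer $N_*\le(C^S/\kappa)^{O(1)}$ with the following property. Suppose that a chain with $k$ labels has $N=N_*$ links, and no $b_i$ is $\kappa$-regular. Then the product of the chain satisfies (4.4) with $k-1$ labels. The new vectors are*

$$G_0B_1\cdots B_tu_t^j\quad\text{and}\quad v_t^jB_{t+1}\cdots B_NG_N$$

*for one joint $t$ and all labels $j$ but one, empty products being omitted.*

**Proof.** Expand each entry of the product as a sum of weights of *routes*. A route specifies a matrix index on each side of every joint. At each joint it also specifies a label $j$ and one of the two terms $u^jv^j$ and $G^j-u^jv^j$. In the first case we say that it passes through *hub* $j$.

Each positive entry defines a random route, with probabilities proportional to the weights. Given its indices at the ends of disjoint stretches, its parts on these stretches are independent random routes of the same kind. Two routes *meet* at a joint if they pass through the same hub there.

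*Step 1.* Put $N_1=k\cdot k!$ and $\eta=\kappa/(2kC^{2k})$. We claim that among $k$ independent routes across $N_1+1$ consecutive joints, with arbitrary end indices, two meet with probability at least $\eta/C^2$.

Suppose that their labels are everywhere different with probability at least $1-\eta$. By Lemma 4 we may renumber so that route $j$ has constant label $j$ with probability at least $1-\eta$. For each link, irregularity gives a permutation $\sigma\ne\mathrm{id}$ with

$$\prod_jb_i(j,\sigma j)\ge\kappa\prod_jb_i(j,j).$$

One of its cycles satisfies the same inequality, so we take $\sigma$ to be a single cycle. Some cycle, of length $l\le k$, occurs at $l$ different links.

For $j$ in this cycle, let $\lambda^j$ start at $j$, apply $\sigma$ at these $l$ links, and otherwise stay constant. It ends at $j$. Apply (4.5) at both ends of the $l$ links. The intermediate constant pieces are merely permuted among the paths $\lambda^j$. Consequently, with products over the cycle,

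$$\prod_jP\{\text{route }j\text{ has labels }\lambda^j\}\ge\kappa^lC^{-2l^2}(1-\eta)^l .$$

Some factor is at least $\kappa C^{-2k}(1-\eta)>\eta$, a contradiction.

Thus two routes share a label with probability at least $\eta$. Given all indices and labels, both pass through that hub with probability at least $C^{-2}$. The claim follows.

*Step 2.* Now take $k$ independent routes across the whole chain. Call a joint *covered* if some pair meets both strictly before and strictly after it. Put

$$g=(N_1+1)\lceil2C^2\eta^{-1}\log N\rceil .$$

By Step 1, except with probability at most $1/N$, every $g$ consecutive joints contain a meeting. In that case an uncovered joint lies at most $g$ places before the end of the chain, or at most $g$ places before the first meeting of some pair. The expected number of uncovered joints is therefore at most $k^2g+2$.

There are at most $S^{2k}$ choices of the $k$ entries. Choose $N_*$ so that $S^{2k}(k^2g+2)\le N_*/4$, which is possible within the stated bound. Then some joint $t$ is covered with probability at least $3/4$ for every choice of the entries.

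*Step 3.* Suppose that for every $j$ there is an entry whose route has label $j$ at $t$ with probability greater than $1-1/(4S^2)$. Draw these $k$ routes independently. With probability at least $1/2$ they all have their designated labels and $t$ is covered. Hence some pair $i\ne j$, with probability at least $1/k^2$, has labels $i,j$ at $t$ and meets on both sides of $t$.

Exchange the parts of these two routes between their last meeting before $t$ and their first meeting after $t$. Since a hub term has rank one, this is an involution which preserves the product of the weights. Thus route $i$ has label $j$ at $t$ with probability at least $1/k^2$, contrary to the supposition.

Some label at $t$ therefore carries at most a fraction $1-1/(4S^2)$ of every entry. Omit it, and apply (4.5) to the others. This proves Lemma 6.

We now apply these lemmas to a function

$$h(x)=\mathbf p\,M_1(x_1)\cdots M_n(x_n)\,\mathbf q,\qquad x\in\{0,1\}^n, \tag{4.7}$$

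where for the moment the row $\mathbf p$, the column $\mathbf q$ and the $S\times S$ matrices $M_t(\cdot)$ are positive.

A *scheme* divides $\{1,\dots,n\}$ into consecutive intervals $J_0,I_1,J_1,\dots,I_N,J_N$, where the $J_i$ may be empty. Each interval has a *background* law on its binary strings, and each $I_i$ also has a *signal* law. Different intervals are sampled independently.

Let $B_i$ and $F_i$ be the expected products of the matrices over $I_i$ under these two laws. Let $G_i$ be the expected product over $J_i$, with $G_0$ multiplied on the left by $\mathbf{1p}$ and $G_N$ on the right by $\mathbf q\mathbf 1^T$. The scheme has $k$ labels if (4.4) holds. The two end joints have rank one, and we always represent them exactly by $k$ equal terms. Let $b_i$ and $f_i$ be the reduced matrices of $B_i$ and $F_i$.

The *noise* of a scheme is the expected number of ones when all intervals use their backgrounds. The *mass* of a link is the expected number of ones under its signal, and the mass of the scheme is the sum over its links.

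If $f_i\le\Gamma b_i$ with $\Gamma\ge1$, we may *dilute* the signal by using it with probability $1/\Gamma$ and using the background otherwise. The new reduced matrix is at most $2b_i$, and the mass decreases by a factor of at most $\Gamma$.

Fix $0<\delta\le1/2$, and put

$$z=4C^6,\qquad D=z^{S+4},\qquad\Lambda=2D^{S+2}/\delta,\qquad L=2S\log_2\Lambda+2 .$$

**Lemma 7.** *A scheme with $k$ labels and all $f_i\le2b_i$ can be replaced by another such scheme in which no $b_i$, except possibly the last, is $D^{-3S-8}$-regular. The noise increases by at most $(S+1)\delta n$, and the mass decreases by a factor of at most $(2D^{S+1}L)^{S+2}$.*

**Proof.** For $0\le q\le k+1$ put

$$\Gamma_q=2D^q,\qquad\rho_q=D^{q-S-2},\qquad\kappa_q=D^{-2S-7-q}.$$

Consider the following property.

$(H_q)$ Every link satisfies $f_i\le\Gamma_qb_i$. If $i<N$ and $b_i$ is $\kappa_q$-regular, then $f_i\le\rho_qb_i$ holds at $q$ or more entries of its leading permutation.

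The given scheme has $(H_0)$. Since a permutation has only $k$ entries, $(H_{k+1})$ gives the required irregularity. We will pass from $(H_q)$ to $(H_{q+1})$, adding at most $\delta n$ to the noise and dividing the mass by at most $\Gamma_qL$. A final dilution then completes the proof. Lemma 5 will be used with $\kappa=\kappa_{q+1}$, for both $z$ and $z^2$; its hypotheses hold by the choice of $D$.

*Formation of blocks.* A *pattern* chooses, for each link of a stretch, either the background or the signal diluted by $\Gamma_q$. The *gain* of a path is the largest ratio of its weight under a pattern to its background weight $Q$.

Proceed from left to right. Starting at joint $c$, let $d>c$ be the first joint at which one of the following happens:

(i) $d=N$, or $K_{c,d}$ is not $\kappa_{q+1}$-regular;

(ii) case (i) fails, and a thread of $[c,d]$ has gain at least $\Lambda$.

The links and inner joints of $[c,d]$ will form one new link. The stretch $[c,d-1]$, if it has any links, is regular, and all its threads have gain less than $\Lambda$.

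Divide the links of $[c,d-1]$ greedily into maximal *runs* on which every constant path, on every substretch, has gain at most $2C^2$. A single link has gain at most 2, so this is possible. The union of two consecutive runs contains a constant path of gain greater than $2C^2$.

If one label has such paths on $g\ge1$ nonoverlapping stretches, then by (4.6) its thread has gain greater than $2^g$. Thus there are at most $2k\log_2\Lambda+1$ runs. Count link $d$ as one further run, and select the run of greatest mass. It has at least a fraction $1/L$ of the mass of the block.

*Case (i).* The new background consists of the old backgrounds. The new signal uses the diluted signals on the selected run and the backgrounds elsewhere.

Cut a path on $[c,d-1]$ at the ends of the run and at both ends of each change of label. On each resulting piece, the new signal multiplies the weight by at most $2C^2$. By (4.6) it multiplies the weight of the path by at most

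$$(2C^3)^{2r(\lambda)+5}\le z^{r(\lambda)+3}. \tag{4.8}$$

(The exponent allows for two further cuts, which are needed below.) Lemma 5(c) and a cut at $d-1$ show that the new reduced matrices satisfy $f'\le4Cz^{k+3}b'\le\Gamma_{q+1}b'$. The new link is the last one or is not $\kappa_{q+1}$-regular, so it satisfies $(H_{q+1})$.

*Case (ii).* Write $K=K_{c,d}$, and let thread $j_*$ have gain at least $\Lambda$. By Lemma 5(b), all the links of the block are $\kappa_q$-regular and the threads follow their leading permutations. In particular, the threads of $[c,d]$ extend those of $[c,d-1]$.

If $f_i(j_*,j_*)\le\rho_qb_i(j_*,j_*)$, then using the signal at link $i$ cannot increase the weight of thread $j_*$, whatever is used at the other links. This follows from (4.6) and $\rho_q\le C^{-2}$, and it remains true after dilution. Since the gain exceeds one, the inequality fails at some link $i_*$. By $(H_q)$ there is a set $T$ of $q$ labels, not containing $j_*$, such that

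$$f_{i_*}(j,j)\le\rho_qb_{i_*}(j,j)\qquad(j\in T).$$

The new signal uses the undiluted signal at $i_*$, the diluted signals on the other links of the selected run, and the backgrounds elsewhere. Cutting also at both ends of $i_*$, we obtain the factor (4.8), multiplied by the ratio $f_{i_*}/b_{i_*}$ at the entry which the path uses. Lemma 5(c) gives

$$f'\le2z^{k+3}\Gamma_qK. \tag{4.9}$$

For $j\in T$, treat the constant path separately. For the other paths use the Schwarz inequality, Lemma 5(a), and Lemma 5(c) with $z^2$. With $\eta=k^2C^2\kappa_{q+1}$, this gives

$$f'(j,j)\le z^3\big(\rho_q+\Gamma_q\sqrt{2\eta}\,z^k\big)K(j,j)\le2z^3\rho_qK(j,j). \tag{4.10}$$

The new background uses, with a probability $\delta'\in[0,\delta]$, a pattern attaining the gain of thread $j_*$. Otherwise it uses the old backgrounds. Then $b'\ge K/2$. By (4.9) and (4.10), $f'\le\Gamma_{q+1}b'$, and $f'(j,j)\le\rho_{q+1}b'(j,j)$ for $j\in T$. If $\delta'=\delta$, we also have $b'(j_*,j_*)\ge\delta\Lambda K(j_*,j_*)/2$, whence

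$$f'(j_*,j_*)\le\frac{\Gamma_{q+1}}{\delta\Lambda}\,b'(j_*,j_*)=\rho_{q+1}b'(j_*,j_*).$$

If the identity maximizes $\prod_jb'(j,\sigma j)$ when $\delta'=\delta$, take this value of $\delta'$. The labels in $T\cup\{j_*\}$ then establish $(H_{q+1})$.

Otherwise, since the identity is the maximizer when $\delta'=0$, continuity gives a value of $\delta'$ at which two permutations attain the maximum. For that value $b'$ is not regular, and $(H_{q+1})$ again holds.

In both cases the noise and mass change as stated. This proves Lemma 7.

**Lemma 8.** *There is an absolute constant $c_0$ such that the following holds with $s=\exp(-c_0S^6)$. Let $h$ have the form (4.7), with nonnegative entries and $M_t(1)\le2M_t(0)$ for all $t$. Then there are probability laws $\alpha$ and $\beta$ on $\{0,1\}^n$ such that*

$$E_\alpha|x|\le s^3n,\qquad E_\beta|x|\ge sn,\qquad E_\beta h\le2E_\alpha h. \tag{4.11}$$

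**Proof.** By adding a small constant to every entry and passing to a limit of the laws, we may assume that all entries are positive. Put $\delta=s^3/(S(S+1))$.

Begin with $I_i=\{i\}$, empty $J_i$, background 0 and signal 1. The inner joints are identity matrices. This scheme has $S$ labels, noise zero, mass $n$, and $f_i\le2b_i$.

Given a scheme with $k\ge2$ labels and $f_i\le2b_i$, apply Lemma 7. Take $N_*$ from Lemma 6 with $\kappa=D^{-3S-8}$. Keep the links in the residue class modulo $N_*+1$ which has the greatest mass, and absorb all other links, with their backgrounds, into the joints. By Lemma 6 the result has $k-1$ labels.

Each new row preceding a kept link is an old row $v^j$, or a nonnegative combination of rows of the old adjacent joint. The same holds for the columns following it. Hence (4.4) gives $f_i\le2C^2b_i$ for the new reduced matrices, and a dilution restores $f_i\le2b_i$.

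When $k=1$, apply Lemma 7 once more. Every $1\times1$ matrix is regular, so only one link remains. Its background and its signal, each combined with the backgrounds of the end joints, define $\alpha$ and $\beta$. The inequality $f_1\le2b_1$ says that $E_\beta h\le2E_\alpha h$. The noise is at most $S(S+1)\delta n=s^3n$.

Finally,

$$\log D=O(S^2\log S),\qquad\log N_*=O(S^3\log S),\qquad\log L=O(\log(c_0S)).$$

Over all $S$ stages the mass is therefore divided by at most $\exp\{O(S^5\log S+S^2\log c_0)\}$. This is at most $1/s$ if $c_0$ is large enough, and Lemma 8 follows.

## Chapter V. MAIN THEOREMS

**Theorem 1.** *Let $m\ge2$ and $0<\epsilon\le1/2$. The parameters of the rule $(*)$ can be chosen, depending only on $m$ and $\epsilon$, so that the rule has at most*

$$\big(c\log(m/\epsilon)\big)^{16(m-1)}$$

*states, with $c$ absolute, and is $\epsilon$-optimal in every game with $m$ strategies in which $E\,W(\vartheta,a)^2\le1$ for all $\vartheta$ and $a$.*

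**Proof.** Let $\bar w$ be the mean of the truncated loss. Then $|w|\le1$ and $|w-\bar w|\le1/B$. Assume $m\gamma\le1/2$.

Fix $k$. Let $\chi_t$ indicate that no predictor of smaller index requests a test at play $t$, and put

$$d_t=\bar w(\vartheta_t,a_{k-1,t})-\bar w(\vartheta_t,k).$$

Condition on all requests, signals and coins of the predictors of smaller index. These involve the loss at play $t$ only if $\chi_t=0$. The signals of predictor $k$ are therefore conditionally independent, with means $\gamma\chi_td_t/(2B)$, and Lemma 3 applies.

Now remove the conditioning. The variable $\chi_t$ is independent of $(d_t,Y_{k,t})$, and its mean is a constant not less than $1/2$. Thus for both $\sigma=\pm1$,

$$E\sum_{t\le n}\tfrac12d_t(\sigma-Y_{k,t})\le\frac{2B}\gamma(55\delta n+n_0).$$

For $\sigma=1$ the summand is $\bar w(\vartheta_t,a_{k,t})-\bar w(\vartheta_t,k)$. For $\sigma=-1$ it is $\bar w(\vartheta_t,a_{k,t})-\bar w(\vartheta_t,a_{k-1,t})$. Adding at most $m-1$ such inequalities compares $a_{m,t}$ with any fixed strategy.

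A test occurs with probability at most $m\gamma$. Hence

$$\limsup_n\sup_{\underline\vartheta}R_n\le\frac2B+2m\gamma+\frac{110\,mB\delta}\gamma .$$

Take $B=6/\epsilon$, $\gamma=\epsilon/(6m)$, and $\delta$ a sufficiently small absolute multiple of $\epsilon^3/m^2$. The rule stores only the states of its $m-1$ predictors. This proves Theorem 1.

**Theorem 2.** *For every finite game without a dominant strategy there is a constant $c_1$ with the following property. For every informed rule with $S$ states and every $n$,*

$$\sup_{\underline\vartheta}R_n(\underline\vartheta)\ge\exp(-c_1S^6).$$

*Moreover, there is a single sequence $\underline\vartheta$ with $\limsup_nR_n(\underline\vartheta)\ge\exp(-c_1S^6)$.*

**Proof.** If $\varphi$ were affine on Nature's simplex, a strategy optimal at an interior point would be dominant. Hence $\varphi$ has a corner along some segment in the interior.

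Parametrize a short part of this segment affinely as $\tau^\xi$, $-1\le\xi\le1$, with the corner at zero. We may arrange that $\tau^1\le2\tau^\xi$ for all $\xi$, that one strategy $a_-$ is optimal for $\xi\le0$, and that another strategy $a_+$ is optimal for $\xi\ge0$. Put

$$d(\xi,a)=w(\tau^\xi,a)-w(\tau^\xi,a_-),\qquad A_0=\{a:d(\cdot,a)\equiv0\}.$$

Each $d(\cdot,a)$ is affine and nonnegative on $[-1,0]$. Also $d(\xi,a_+)=-c'\xi$ with $c'>0$. Thus there is $0<c\le\min(1,c')$, depending only on the game, such that $|d|\le1/c$ and

$$d(-b,a)\ge cb\qquad(a\notin A_0,\ 0<b\le\tfrac12).$$

Let $s$ be the number given by Lemma 8 for matrices of order $S+1$. By adding a number of unused states which depends only on the game, we may assume $s<c^6/26$. Put $b=c^2s/2$.

For $x\in\{0,1\}^n$, let Nature draw her moves independently, from $\tau^{-b}$ if $x_t=0$ and from $\tau^1$ if $x_t=1$. Let

$$h(x)=\frac1n\sum_{t\le n}P\{\Psi_t\notin A_0\}.$$

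The memory is a Markov chain whose transition matrices satisfy $P_t(1)\le2P_t(0)$. Let $r_t$ be the column of the probabilities $P\{\Psi_t\notin A_0\mid Z_t\}$. Then $h$ has the form (4.7) with

$$M_t(x_t)=\begin{pmatrix}P_t(x_t)&r_t/n\\0&1\end{pmatrix},$$

so Lemma 8 applies.

Suppose that $R_n\le s^3$ for every sequence. Averaging over Nature's draws, and comparing the player first with $a_-$ and then with $a_+$, we obtain for every $x$

$$cb\,h(x)\le s^3+\frac{2|x|}{cn},\qquad h(x)\ge c^2\frac{|x|}n-b-s^3 .$$

Integrate the first inequality against $\alpha$ and the second against $\beta$. By (4.11),

$$\frac{c^2s}2-s^3\le E_\beta h\le2E_\alpha h\le\frac{12s^2}{c^4}.$$

This contradicts $s<c^6/26$, and the first assertion follows.

The argument allows any starting time and any initial distribution of the memory. After any given initial segment, Nature can therefore continue with an arbitrarily long segment on which the regret is at least $s^3$. Choosing these segments so long that their predecessors are negligible proves the second assertion, and with it Theorem 2.

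**Theorem 3.** *Consider a finite game whose losses have second moments at most one. Let $S(\epsilon)$ be the least number of states of an $\epsilon$-optimal rule. If the game has a dominant strategy, then $S(\epsilon)=1$. Otherwise*

$$\log S(\epsilon)=\Theta\big(\log\log(1/\epsilon)\big)\qquad(\epsilon\to0),$$

*with constants depending on the game. The same holds for informed rules.*

**Proof.** A dominant strategy may be used at every play. If there is none, Theorem 2 gives $S(\epsilon)\ge(c_1^{-1}\log(1/\epsilon))^{1/6}$, and Theorem 1 gives the upper bound.

We turn finally to an *opponent*, who may choose $\vartheta_t$ at random on the basis of both players' past moves. The regret is still defined by (2.1). An example of Cover, reported in [21], shows that an opponent defeats the rule of that paper in matching pennies. In the same game he defeats every rule with as little memory as ours, once $\epsilon$ is small.

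**Theorem 4.** *Let both players have the strategies $-1$ and $1$, and let the loss be $(1-\vartheta a)/2$. For every rule with $S$ states and every $n\ge(32S)^2$, some opponent forces $R_n\ge1/(12800S^2)$.*

**Proof.** The opponent draws $\lambda$ uniformly from $[-\frac12,\frac12]$. Let $y_t$ be the conditional mean of $\Psi_t$ given $\lambda$ and the past moves. He draws $\vartheta_t$ with mean $(\lambda-y_t)/2$. Then

$$R_n=\frac1{2n}E\Big\{\Big|\sum_t\vartheta_t\Big|-\sum_t\vartheta_t\Psi_t\Big\}\ge\frac1{2n}E\sum_t\vartheta_t(\lambda-\Psi_t)=\frac1{4n}\sum_tE(\lambda-y_t)^2. \tag{5.1}$$

Consider a block of $l=(32S)^2$ plays. Let $v$ be the average of $E(\lambda-y_t)^2$ on it, and let $\overline\Psi$ be the player's average move there. The variables $\Psi_t-y_t$ are martingale differences, so $E|\overline\Psi-\lambda|\le\sqrt v+l^{-1/2}$. Hence the event $\{|\overline\Psi-\lambda|\le1/(8S)\}$ has probability at least $3/4-8S\sqrt v$.

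Now replace the opponent's moves in this block by fair signs. Given these signs and the player's coins in the block, $\overline\Psi$ has at most $S$ possible values, one for each initial state. These values are independent of $\lambda$, so the event now has probability at most $1/4$.

The relative entropy of the original process with respect to the modified one, up to the end of the block, is at most $lv/4$. By Pinsker's inequality the two probabilities differ by at most $\sqrt{lv/8}\le12S\sqrt v$. It follows that $v\ge1/(1600S^2)$.

Disjoint blocks cover at least half of the $n$ plays. Substitution in (5.1) proves Theorem 4.

## Chapter VI. CONCLUDING REMARKS

Matching pennies exhibits three different requirements for a player with a clock. Against independent identically distributed moves, a fixed memory suffices [8]. Against an arbitrary sequence, regret $\epsilon$ requires an amount of memory of order $\log\log(1/\epsilon)$ bits. Against an opponent it requires at least a constant times $\log(1/\epsilon)$ bits.

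Theorem 3 determines the order of the number of bits, but not that of the number of states. For two strategies the exponent of $\log(1/\epsilon)$ lies between $1/6$ and $16$, and neither bound is likely to be sharp. The dependence on $m$ in Theorem 1 has not been optimized.

Theorem 1 is asymptotic. The sensor reports very rarely, and the periods of the rule $(*)$ have length doubly exponential in a power of $m/\epsilon$. We do not know how much memory is needed if regret $\epsilon$ must be reached within polynomially many plays in $1/\epsilon$. Theorem 2 holds for every number of plays.

Finally, the proof of Theorem 2 uses the independence of the player's coins, through the Markov property of his memory. It makes no assertion about a player who can consult a random seed repeatedly without storing it.
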